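# The Price of a Shared Warm-Up in Generalized Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Staged elimination is the standard way to obtain $\tilde O(\sqrt{dT})$ regret in contextual bandits with few arms. Its first version for generalized linear models, SupCB-GLM, lets all stages use the same warm-up sample. This is known to leave a gap in the published analysis. We show that it breaks the algorithm itself. With two arms, well-conditioned i.i.d. contexts and logistic rewards, the worst-case regret of SupCB-GLM is $\Theta(d^{1/4}T^{3/4})$ whenever $Cd^3\le T\le e^{cd}$. More generally, if the shared sample has weight $w$ and the confidence radius is $\alpha$, the regret has a phase transition at $\alpha^2\asymp wd$. Under the best tuning it is $\tilde\Theta(d\sqrt{wT})$ for $1/d\le w\le1$, so full sharing forfeits the entire $\sqrt d$ gain of staging. The same mechanism causes linear regret when each stage reuses the samples of earlier stages.

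## 1 Introduction

Recommendation systems and adaptive clinical trials learn from outcomes of their own choices, and these outcomes are often binary. A standard model is the generalized linear contextual bandit. In each of $T$ rounds, a learner picks one of $K$ feature vectors in $\mathbb R^d$. The mean reward is a known increasing function of an unknown linear score.

Optimistic algorithms have regret $\tilde O(d\sqrt T)$ in this model (Filippi et al., 2010). For linear rewards and few arms, Auer (2002) saved a factor $\sqrt d$ by distributing the data among stages. Each stage fits only its own samples, and their rewards never influence which samples it receives. Li, Lu and Zhou (2017) carried this idea to generalized linear models with the algorithm SupCB-GLM, for which they stated a regret of $\tilde O(\sqrt{dT})$.

The maximum-likelihood estimator needs a well-conditioned design, so SupCB-GLM starts with a random warm-up and gives that sample to every stage. The warm-up noise therefore acts twice. It decides which arms reach a stage, and it enters that stage's estimate. The warm-up is a vanishing fraction of the data and is collected without adaptivity, so one might expect this to be a difficulty for the proof only. Is it? How much may the stages share?

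**Our Contributions** We give the shared sample a weight $w\in(0,1]$, so that $w=1$ is the published algorithm. Let $\tau$ be the warm-up length, $\alpha$ the confidence radius and $\sigma_0^2$ the diversity of the contexts. If $\alpha^2$ exceeds a constant times $wd$, sharing is harmless. If $\alpha^2$ is below a smaller constant times $wd$, the worst-case regret contains a term of order
$$\frac{T}{\sqrt\tau}\min\Big\{\sqrt{Kd},\ \frac{\alpha}{\sigma_0\sqrt w}\Big\}.$$
Our upper and lower bounds on this term match without logarithmic factors. There are three consequences.

- The published algorithm has regret $\Theta(d^{1/4}T^{3/4})$ until $T$ is exponential in $d$. Theorem 3 of Li et al. (2017) is thus false with any polynomial threshold on the horizon.
- Retuning $\alpha$ and $\tau$ gives at best $\tilde\Theta(d\sqrt T)$, the rate of plain optimism.
- Weight $1/d$ restores the optimal rate. Up to logarithms, no larger weight does.

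We also show that, for a fixed sequence of contexts, reusing the samples of earlier stages can give linear regret even with a linear link.

**Related Work** The closest work is that of Jun, Jain, Mason and Nassif (2021). They observed that the shared warm-up invalidates the concentration argument for SupCB-GLM, and their algorithm SupLogistic uses a separate warm-up for each stage. To our knowledge, whether SupCB-GLM itself fails has not been determined, and it is still listed with a $\sqrt{dT}$ rate in recent comparisons (Bae and Lee, 2026). The minimax rate is not in question. For logistic rewards it is attained by SupLogistic and, without context diversity, by the algorithm of Bae and Lee. Jin (2026) proves larger minimax lower bounds when action sets react to the history, which ours never do.

A design chosen from the signs of earlier noise can bias least squares by $\sqrt d$ standard errors (Lattimore and Szepesvári, 2020, Chapter 20; Lattimore, 2023). Hamidi and Bayati (2020) used a related bias against linear Thompson sampling. We borrow this idea. Our task is to make the elimination rule build such a design by itself, from i.i.d. contexts, and never correct it.

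**Organization** Section 2 fixes the model, and Section 3 studies estimation with a shared sample. Section 4 contains the regret bounds. Section 5 treats reuse between stages and lists open questions. Deferred proofs follow the references.

**Notations** We write $x'$ for the transpose, $\|x\|_A=\sqrt{x'Ax}$, $z_+=\max\{z,0\}$ and $[n]=\{1,\dots,n\}$. Unmarked norms are Euclidean or operator norms. The symbol $\succeq$ is the positive semidefinite order. Positive constants $c,C,c_0,C_0,\dots$ depend only on the link, and unnumbered ones may change between lines.

## 2 Problem Setting

We use the model of Li et al. (2017). The contexts $(x_{t,a})_{a\in[K]}$ and potential rewards are i.i.d. across rounds, with $K\ge2$, $\|x_{t,a}\|\le1$ and
$$\Sigma:=\mathbb E\Big[\frac1K\sum_a x_{t,a}x_{t,a}'\Big]\succeq\sigma_0^2I .$$
Taking traces gives $\sigma_0^2\le1/d$. The learner plays $X_t=x_{t,a_t}$ and observes
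$$Y_t=\mu(X_t'\theta^*)+\epsilon_t\in[0,1],$$
where the noise is centered given the context. It is therefore sub-Gaussian with parameter $\sigma=1/2$. The regret is
$$R_T=\sum_{t=1}^T\Big(\max_a\mu(x_{t,a}'\theta^*)-\mu(X_t'\theta^*)\Big).$$

**Assumption 1.** $\|\theta^*\|\le1$ and $\kappa:=\inf_{|z|\le2}\dot\mu(z)>0$.

**Assumption 2.** The link $\mu$ is strictly increasing and twice differentiable, with $\dot\mu\le L_\mu$, $|\ddot\mu|\le M_\mu$ and $\mu([-1,1])\subseteq[0,1]$.

These imply the assumptions of Li et al., and also $\kappa\le1/2$. The logistic link and the linear link $(1+z)/2$ both qualify. The *worst-case regret* is the supremum of $\mathbb ER_T$ over instances with given $\mu,d,K,\sigma_0$.

## 3 Generalized Linear Models with a Shared Sample

Consider $n$ observations, split into a shared part $F$ and a private part $\Psi$. Put $w_i=w$ on $F$ and $w_i=1$ on $\Psi$. The estimator $\hat\theta$ solves
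$$\sum_{i\in F\cup\Psi}w_i\big(Y_i-\mu(X_i'\theta)\big)X_i=0. \tag{1}$$
For an index set $I$, let $V_I=\sum_{i\in I}X_iX_i'$ and $Z_I=\sum_{i\in I}\epsilon_iX_i$. Define
$$V=V_\Psi+wV_F,\qquad H=\sum_iw_i\dot\mu(X_i'\theta^*)X_iX_i',\qquad \beta=\|Z_F\|_{V_F^{-1}},$$
with $\beta=0$ if $F$ is empty. The private features may have been chosen after seeing the shared noise, so we treat that noise as arbitrary.

**Theorem 1.** Fix the features and $(\epsilon_i)_{i\in F}$. Let $(\epsilon_i)_{i\in\Psi}$ be independent, centered and $\sigma$-sub-Gaussian. Put $\xi=H^{-1}Z_\Psi$ and $b=wH^{-1}Z_F$.

(a) We have $\|b\|_V\le\sqrt w\beta/\kappa$. For each fixed $x$ and $u>0$,
$$\mathbb P\Big(|x'\xi|>\frac\sigma\kappa\sqrt{2u}\,\|x\|_{V^{-1}}\Big)\le2e^{-u}.$$

(b) Let $\varepsilon\in(0,1]$, $u\ge1$ and $\lambda_{\min}(V)\ge C\varepsilon^{-2}(d+u+\beta^2)$. With probability at least $1-(2n+1)e^{-u}$, equation (1) has a unique solution, and
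$$\|\hat\theta-\theta^*-\xi-b\|_V\le\varepsilon(\sqrt u+\sqrt w\beta).$$
If $\Psi$ is empty, this holds surely.

The proof is in Appendix A. For empty $F$, this is a fixed-design bound of the kind proved by Li et al. (2017) and sharpened by Jun et al. (2021). The additional term $b$ has size at most about $\sqrt{wd}$, by the next proposition. From now on, fix $\delta\in(0,1)$ and write
$$\ell=\log(TK/\delta),\qquad\lambda=\tau\sigma_0^2 .$$

**Proposition 1.** Let $F$ consist of $\tau$ rounds of uniformly random play. If $\varepsilon\in(0,1/2]$ and $\lambda\ge C\varepsilon^{-2}(d+\ell)$, then with probability at least $1-2e^{-\ell}$,
$$(1-\varepsilon)\tau\Sigma\preceq V_F\preceq(1+\varepsilon)\tau\Sigma,\qquad\beta\le\sigma(\sqrt d+\sqrt{2\ell}). \tag{2}$$

*Proof.* The vectors $\Sigma^{-1/2}X_i$ are i.i.d. and isotropic, with squared norm at most $\sigma_0^{-2}$. By the matrix Chernoff bound (Tropp, 2012), the first claim fails with probability at most $2de^{-\varepsilon^2\lambda/3}$.

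For the second claim we use the following consequence of Hsu, Kakade and Zhang (2012). If $Q$ has $d$ rows, $\|Q\|\le1$, and $\epsilon$ has independent centered $\sigma$-sub-Gaussian entries, then
$$\mathbb P\big(\|Q\epsilon\|>\sigma(\sqrt d+\sqrt{2u})\big)\le e^{-u}. \tag{3}$$
Condition on the features, and give $Q$ the columns $V_F^{-1/2}X_i$. ∎

## 4 Algorithms and Main Results

### 4.1 Algorithm SupCB-GLM($w$)

> **Input:** $T,\tau,\alpha,w$.
>
> **Warm-up:** play uniformly at random in the rounds $F=[\tau]$. Set $\Psi_s=\varnothing$ for $1\le s\le S=\lfloor\log_2T\rfloor$.
>
> **In each round $t>\tau$,** start with $s=1$ and $A_1=[K]$, and repeat until an arm is played:
>
> **a.** Compute $\hat\theta$ and $V$ as in Section 3, with $\Psi=\Psi_s$. An arm $x$ has *estimate* $x'\hat\theta$ and *width* $\alpha\|x\|_{V^{-1}}$.
>
> **b.** If some arm of $A_s$ has width above $2^{-s}$, play the first such arm and add $t$ to $\Psi_s$.
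>
> **c.** Otherwise, if all widths in $A_s$ are at most $1/\sqrt T$, play an arm of $A_s$ with the largest estimate.
>
> **d.** Otherwise, keep in $A_{s+1}$ the arms of $A_s$ whose estimate is within $2\cdot2^{-s}$ of the largest, and increase $s$ by one.

If (1) has no solution, set $\hat\theta=0$. The algorithm of Li et al. has $w=1$, $\tau=\lceil\sqrt{dT}\rceil$ and $\alpha=\alpha_0$, where we define
$$\alpha_0=\frac{3\sigma}\kappa\sqrt{2\ell},\qquad\alpha_1=\frac{6\sigma}\kappa\sqrt{wd},\qquad\Gamma=\min\Big\{\sqrt{\frac{Kd}\tau},\ \frac{\alpha}{\sqrt{w\lambda}}\Big\}.$$
Throughout this section, $\tau\le T$ and the warm-up is long enough to condition the design:
$$w\lambda\ge C_0(d+\ell). \tag{4}$$
Here $C_0$ is a large constant. In particular, $T\ge C_0d(d+\ell)$.

Auer's independence argument remains valid for the private samples.

**Lemma 1.** For each $s$ there is a $\sigma$-field $\mathcal G_s$ that determines all contexts, the warm-up data, and the set $\Psi_s$ with its features at every time. Given $\mathcal G_s$, the noises in $\Psi_s$ are independent, centered and $\sigma$-sub-Gaussian.

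*Proof.* Give each stage its own copy of the potential rewards, independent given the contexts. This does not change the law of the process. Let $\mathcal G_s$ be generated by the contexts, the warm-up and the copies of stages $1,\dots,s-1$. These determine whether a round reaches stage $s$, and with which arms. Step b uses only those arms and their widths, which involve no rewards of stage $s$. Induction over rounds completes the proof. ∎

**Theorem 2.** Assume (4) and $\alpha\ge\alpha_0$. With probability at least $1-\delta$,
$$R_T\le\tau+C\alpha\sqrt{dT\log T}+C\,T\,\Gamma\cdot\mathbf 1\{\alpha<\alpha_1\}.$$

The first two terms are the usual costs of warm-up and exploration. The last is the cost of sharing.

*Proof.* Assume (2) with $\varepsilon=1/2$. For every round and stage, apply Theorem 1 given $\mathcal G_s$. Use part (a) with $u=2\ell$ for each current arm, and part (b) with $u=4\ell$ and $\varepsilon=1/100$. Writing $g=\hat\theta-\theta^*-\xi$, we get
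$$|x_{t,a}'\xi|\le0.48\,\alpha_0\|x_{t,a}\|_{V^{-1}},\qquad\|g\|_V\le0.35\,\alpha_0+0.17\,\alpha_1. \tag{5}$$
Let $\hat\theta^F$ be the estimator from the warm-up alone. The same argument, with the warm-up as the private sample and no shared sample, gives
$$|x_{t,a}'(\hat\theta^F-\theta^*)|\le\alpha\|x_{t,a}\|_{V_F^{-1}}. \tag{6}$$
The total failure probability so far is at most $(S+3)\delta/T$.

Call stage $s$ *wrong* in round $t$ if it executes step d while some arm of $A_s$ has estimation error above $2^{-s}$. If a stage executes step d and is not wrong, it keeps the best of its arms. Every arm it keeps has a score within $4\cdot2^{-s}$ of that arm.

Let $k$ be the first wrong stage of the round, or its final stage if none is wrong. Then $A_k$ contains an optimal arm and the played arm, so the round costs at most $8L_\mu2^{-k}$. For $k=1$ this follows from $\|\theta^*\|\le1$. There are three kinds of rounds.

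*No wrong stage, ending in step c.* By (5), each error is at most $C\sqrt d$ times the width, hence at most $C\sqrt{d/T}$. These rounds cost at most $C\sqrt{dT}$ in total.

*No wrong stage, ending in step b.* Since $I\preceq V\preceq TI$, the elliptical potential lemma (Abbasi-Yadkori et al., 2011, Lemma 11) gives $\sum_{t\in\Psi_s}\|X_t\|_{V^{-1}}^2\le2d\log T$, with $V$ taken before each update. Thus $|\Psi_s|\le2\cdot4^s\alpha^2d\log T$. Also $|\Psi_s|\le T$. Using
$$\sum_s\min\{2^{-s}p,\,2^sq\}\le4\sqrt{pq}\qquad(p,q>0), \tag{7}$$
these rounds cost at most $C\alpha\sqrt{dT\log T}$.

*Some stage is wrong.* If $\alpha\ge\alpha_1$, then (5) bounds every error by its width, and there are no such rounds. Suppose $\alpha<\alpha_1$. We bound their cost in two ways.

First, all widths are at most $\alpha\sqrt{2/(w\lambda)}$. A stage whose threshold $2^{-s}$ is at least this large never receives a sample. It uses $\hat\theta^F$, and by (6) it is never wrong. So each round with a wrong stage costs at most $C\alpha/\sqrt{w\lambda}$.

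Second, (5) and $V\succeq w\tau\Sigma/2$ give $\|g\|_\Sigma^2\le C_1d/\tau$. At a wrong stage, (5) also forces $\max_a|x_{t,a}'g|>2^{-s-1}$. Let $W_t$ be the largest $2^{-s}$ for which the stage's vector $g$ has both properties, or zero if there is none. Each $g$ is determined before round $t$, and $\mathbb E\sum_a(x_{t,a}'g)^2=K\|g\|_\Sigma^2$ for fixed $g$. Markov's inequality and (7) yield
$$\mathbb E[W_t\mid\text{past}]\le\sum_s2^{-s}\min\{1,\,4^{s+1}C_1Kd/\tau\}\le C\sqrt{Kd/\tau}.$$
By the Azuma–Hoeffding inequality, $\sum_tW_t\le CT\sqrt{Kd/\tau}+\sqrt{T\ell}$, except with probability $e^{-2\ell}$. The rounds with a wrong stage cost at most $8L_\mu\sum_tW_t$.

Take the smaller of the two bounds, use $\ell\le\alpha^2$, and add $\tau$ for the warm-up. ∎

### 4.2 A Matching Lower Bound

**Theorem 3.** Fix any link as in Section 2 and any $K\ge2$. Assume (4), $\sigma_0^2\le1/(12d)$, and
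$$\ell\le\alpha^2\le c_1wd,\qquad\alpha^2\tau\le c_1T,$$
for a small constant $c_1$. There is an instance with Bernoulli rewards on which, with probability at least $1-\delta$,
$$R_T\ge c\,(\tau+T\Gamma).$$

**Corollary 1.** Take $K=2$, $\sigma_0^2=1/(12d)$, $\delta=1/T$ and $T\ge Cd^3$. The worst-case regret of the published SupCB-GLM is
$$\Theta(d^{1/4}T^{3/4})\ \text{ if }T\le e^{cd},\qquad O(\sqrt{dT}\log T)\ \text{ if }T\ge e^d.$$

*Proof.* The condition $T\ge Cd^3$ gives (4) and $\alpha_0^2\tau\le c_1T$. Here $T\Gamma=T\sqrt{2d/\tau}\asymp d^{1/4}T^{3/4}$, which dominates the other terms of Theorem 2. If $T\le e^{cd}$, Theorem 3 applies. If $T\ge e^d$, then $\ell\ge2d$ and $\alpha_0\ge\alpha_1$. ∎

Theorem 3 asks only for $\alpha^2\ge\ell$, so it also covers the instance-specific value of $\kappa$ used by Li et al.

The construction uses about $d$ arms, called *carriers*, whose gaps equal the elimination margin of one stage. That stage passes exactly the carriers that the warm-up overestimates. The next stage measures them again and finds them lower than predicted. The fit attributes part of this discrepancy to a coordinate that all carriers share. Each carrier moves that coordinate by about $d^{-1/2}$ standard errors, always in the same direction. An optimal arm along that coordinate, the *target*, is then underestimated by order $\sqrt d$ standard errors. Its width is small, so the stage never measures it again.

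Put $m=d-2$, name the basis vectors $e_0,e_1,\dots,e_m,e_*$, and let $v_j=e_j+e_0/\sqrt m$ for $j\in[m]$. The following lemmas are proved in Appendix C.

**Lemma 2.** Let $a_j\ge0$ and $B=I+\sum_{j=1}^ma_jv_jv_j'$.

(a) We have $\frac12\le e_0'B^{-1}e_0\le1$ and $v_j'B^{-1}v_j\ge1/(1+a_j)$.

(b) Let $y\in\mathbb R^m$, and suppose $a_j\ge1$ when $y_j\ge0$ and $a_j=0$ when $y_j<0$. For every $z\in\mathbb R^d$,
$$e_0'B^{-1}z\le-\frac1{4\sqrt m}\sum_{j=1}^m(z_j)_++|z_0|+2\|y-(z_1,\dots,z_m)\|.$$

**Lemma 3.** Let $z_1,\dots,z_m$ be independent and centered, with variances bounded below by a positive constant and sub-Gaussian parameters bounded above. There is $c_0\in(0,1]$, depending only on these bounds, such that $\sum_j(z_j)_+\ge c_0m$ with probability at least $1-e^{-c_0m}$.

*Proof of Theorem 3.* The constant $c_0$ will come from Lemma 3 and depend only on the link. Set $A=20/c_0$. Choose $\varepsilon$ small in terms of $A$ and the link, and then choose $c_1$ and $C_0$. The notation $O(\cdot)$ hides factors that depend on the link but not on $A$ or $\varepsilon$. For vectors and matrices it refers to the norm.

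With $\eta=\alpha/\sqrt{w\lambda}$, the hypotheses give
$$\eta\le\varepsilon^3,\qquad d/\lambda\le\varepsilon^4,\qquad\alpha^2\le\varepsilon^2wm,\qquad\alpha^2\tau\le\varepsilon^3T. \tag{8}$$
Note that $\Gamma\ge\sqrt{d/\tau}$. Define stages $s_1<s_2$ by
$$\varepsilon/16<2^{-s_1}\le\varepsilon/8,\qquad\varepsilon\Gamma/2<\gamma:=2^{-s_2}\le\varepsilon\Gamma .$$

**Step 1: The instance.** Let $\theta^*=\varepsilon e_*$, $p=(K-1)/(3K)$ and $r^2=\sigma_0^2(m+1)/p\le1/2$. There are three equally likely context types. Indices and signs are uniform, and all arms not listed are the zero vector.

| Type | Nonzero arm | Copies | Score |
|---|---|---|---|
| Probe | $\pm re_j-\frac12e_*$, $\ 0\le j\le m$ | $K-1$ | $-\varepsilon/2$ |
| Carrier | $f_j=\frac{3\gamma}{2\eta}v_j-\frac{4\gamma}\varepsilon e_*$, $\ j\in[m]$ | $1$ | $-4\gamma$ |
| Target | $f_0=A\gamma\sqrt{\lambda/m}\,e_0+\frac\gamma\varepsilon e_*$ | $1$ | $\gamma$ |

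By (8) and $\gamma\le\varepsilon\eta$, all norms are at most one. The probes contribute
$$\Sigma_0=\sigma_0^2\sum_{j=0}^me_je_j'+\frac p4e_*e_*'\succeq\sigma_0^2I$$
to $\Sigma$, so the instance is admissible.

Let $D=\tau\Sigma_0$. Write $\tilde x=D^{-1/2}x$ for vectors and $\tilde M=D^{-1/2}MD^{-1/2}$ for matrices. Then
$$\tilde f_j=\frac{3\gamma\sqrt w}{2\alpha}(v_j-\omega e_*),\qquad\tilde f_0=\frac{A\gamma}{\sqrt m}(e_0+\omega_0e_*), \tag{9}$$
where $\omega=16\alpha/(3\varepsilon\sqrt{pw\tau})$ and $\omega_0=2\sqrt m/(A\varepsilon\sqrt{p\tau})$. Since $m/\tau\le1/(12\lambda)$,
$$\omega_0\le\omega\sqrt m\le4\eta/\varepsilon\le\varepsilon .$$
The matrix with columns $v_j$ has norm $\sqrt2$. Subtracting $\omega e_*$ from each column changes it by at most $\varepsilon$. As $\gamma^2\le\varepsilon^2Kd/\tau$,
$$\|\tau\tilde\Sigma-I\|\le\frac\tau{3Km}\Big\|\sum_{j=1}^m\tilde f_j\tilde f_j'\Big\|+\frac\tau{3K}\|\tilde f_0\|^2=O(A^2\varepsilon^2)\le\varepsilon .$$

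**Step 2: The warm-up.** Assume (2). Then $\tilde V_F=I+O(\varepsilon)$, and the vector $z=D^{-1/2}Z_F/\dot\mu(0)$ has norm $O(\sqrt m)$.

Condition on the warm-up features. No arm involves two of $e_1,\dots,e_m$, so $z_1,\dots,z_m$ are independent. Every reward has variance at least $\kappa/4$, and the diagonal entries of $\tilde V_F$ lie in $[1/2,2]$. Hence Lemma 3 applies with $c_0$ depending only on the link. Also $z_0$ is $O(1)$-sub-Gaussian. Since $d\ge\ell/c_1$, except with probability $2e^{-\ell}$ we have
$$\sum_{j=1}^m(z_j)_+\ge c_0m,\qquad|z_0|\le\varepsilon\sqrt m. \tag{10}$$

Every arm satisfies $\dot\mu(x'\theta^*)=\dot\mu(0)(1+O(\varepsilon))$. Theorem 1(b), with empty $\Psi$, unit weight and $u=1$, therefore gives
$$\zeta:=D^{1/2}(\hat\theta^F-\theta^*)=z+O(\varepsilon\sqrt m).$$
Put $y_j=(v_j-\omega e_*)'\zeta$. By (9), $y_j$ has the sign of the warm-up error on $f_j$. The preceding bounds imply
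$$\|y-(z_1,\dots,z_m)\|\le\|\zeta-z\|+|\zeta_0|+\omega\sqrt m\,|\zeta_*|=O(\varepsilon\sqrt m), \tag{11}$$
$$\|\hat\theta^F-\theta^*\|=O(\varepsilon^2),\qquad f_0'\hat\theta^F=\gamma(1+O(A\varepsilon))\in(0,2\gamma). \tag{12}$$

**Step 3: The widths.** Suppose a stage's private sample consists of $n_j\le2\alpha^2/\gamma^2$ copies of $f_j$ for each $j\in[m]$, possibly none. Put $a_j=9n_j\gamma^2/(4\alpha^2)\le9/2$, and define $B$ as in Lemma 2. Then $I\preceq B\preceq10I$, and
$$\tilde V/w=B+O(\varepsilon),\qquad\tilde H/(w\dot\mu(0))=B+O(\varepsilon). \tag{13}$$
Both inverses equal $B^{-1}+O(\varepsilon)$. The squared widths are therefore
$$\alpha^2\|f_j\|^2_{V^{-1}}=\tfrac94\gamma^2\big(v_j'B^{-1}v_j+O(\varepsilon)\big),\qquad\alpha^2\|f_0\|_{V^{-1}}^2=\frac{\alpha^2A^2\gamma^2}{wm}\big(e_0'B^{-1}e_0+O(\varepsilon)\big). \tag{14}$$
Together with (8) and Lemma 2(a), this gives three facts.

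1. If the private sample is empty, every carrier has width in $(\gamma,2\gamma)$.
2. If $f_j$ has width at most $\gamma$, then $1/(1+a_j)\le4/9+O(\varepsilon)$, so $a_j\ge1$.
3. The target has width in $(1/\sqrt T,\gamma)$. Indeed, its squared width is at most $2A^2\varepsilon^2\gamma^2$ and at least $\gamma^2/(3m)\ge\varepsilon^2/(12\tau)>1/T$.

**Step 4: The trajectory.** We claim that stages below $s_2$ never receive a sample, and that stage $s_2$ receives only carriers with $y_j\ge0$, at most $2\alpha^2/\gamma^2$ copies of each. We argue by induction over rounds. Under the induction hypothesis, all stages below $s_2$ use $\hat\theta^F$.

In a probe round, all widths are at most $2\eta<2^{-s_1}$. By (12), the probe's estimate is below $-\varepsilon/4\le-2\cdot2^{-s_1}$. So the probe is eliminated by stage $s_1$, unless the round has already ended in step c. The zero arm has width zero, and no sample is added.

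In a target round, fact 3 rules out steps b and c through stage $s_2$. Below $s_2$, the elimination margin is at least $4\gamma$. By (12), all arms reach stage $s_2$, which executes step d.

In a carrier round, fact 1 rules out steps b and c below $s_2$ while the carrier survives. The smallest margin among these stages is $4\gamma$. So $f_j$ reaches stage $s_2$ exactly when $f_j'\hat\theta^F\ge-4\gamma$, that is, when $y_j\ge0$. There it is sampled exactly when its width exceeds $\gamma$. That width is at most $\alpha/\sqrt{n_j}$, so $n_j\le\lceil\alpha^2/\gamma^2\rceil$. This proves the claim.

By a Chernoff bound, each carrier context occurs at least $T/(18m)$ times in $(\tau,T/2]$, except with probability $me^{-T/(72m)}\le e^{-\ell}$. By (8), this count exceeds $2\alpha^2/\gamma^2$. Widths never increase, so by time $T/2$ every carrier with $y_j\ge0$ has width at most $\gamma$ at stage $s_2$. From then on, $\Psi_{s_2}$ never changes. By fact 2, its coefficients $a_j$ satisfy the hypothesis of Lemma 2(b).

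**Step 5: The target is eliminated.** Apply Theorem 1 to this final sample, given $\mathcal G_{s_2}$ and with $u=3\ell$. By (9)–(11), (13) and Lemma 2(b),
$$f_0'b=\frac{A\gamma}{\sqrt m}\big(e_0'B^{-1}z+O(\varepsilon\sqrt m)\big)\le-A\gamma\Big(\frac{c_0}4-O(\varepsilon)\Big).$$
By (14), $\|f_0\|_{V^{-1}}\le2A\gamma/\sqrt{wm}$. Also $\sqrt\ell\le\alpha\le\varepsilon\sqrt{wm}$. So, except with probability $e^{-\ell}$,
$$|f_0'(\hat\theta-\theta^*-b)|\le\|f_0\|_{V^{-1}}\cdot O(\sqrt\ell+\varepsilon\sqrt w\beta)=O(A\varepsilon\gamma).$$
For small $\varepsilon$, it follows that
$$f_0'\hat\theta\le\gamma-Ac_0\gamma/5=-3\gamma .$$
The zero arm has estimate $0$, and the margin at stage $s_2$ is $2\gamma$. Thus the target is eliminated in every target round after $T/2$, at a cost of at least $\kappa\gamma$ each time.

Except with probability $2e^{-\ell}$, there are at least $T/8$ such rounds and at least $\tau/12$ warm-up plays of a probe. Each of the latter costs at least $\kappa\varepsilon/2$. Hence $R_T\ge c(\tau+T\Gamma)$. The total failure probability is at most $8e^{-\ell}\le\delta$. ∎

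By (12), the warm-up alone ranks the target correctly. The algorithm loses it by collecting more data from a correctly specified model.

### 4.3 The Best Tuning

Raising $\alpha$ to $\alpha_1$ removes the failure, but the additional exploration has a cost.

**Proposition 2.** Assume (4), $\sigma_0^2\le1/(2d)$ and $\alpha\ge\alpha_0$. On some instance, with probability at least $1-\delta$,
$$R_T\ge c\min\{\alpha,\sqrt T/d\}\sqrt{dT}.$$

The proof is in Appendix B.

**Corollary 2.** Take $K=2$, $\sigma_0^2=1/(12d)$, $\delta=1/T$, $T\ge Cd^5$ and $w\in[1/d,1]$. The worst-case regret of SupCB-GLM($w$), minimized over $\alpha\ge\alpha_0$ and $\tau$ satisfying (4), is $\tilde\Theta(d\sqrt{wT})$.

*Proof.* For the upper bound, use Theorem 2 with $\alpha=\max\{\alpha_0,\alpha_1\}$ and the smallest admissible $\tau$. This $\tau$ is $\tilde O(d^2/w)$, and $d^2/w\le d\sqrt{wT}$.

For the lower bound, Proposition 2 handles $\alpha^2>c_1wd$. Suppose $\alpha^2\le c_1wd$. If $\alpha^2\tau\le c_1T$, Theorem 3 gives a constant times
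$$\tau+T\sqrt{d/\tau}\ge(dT^2)^{1/3}\ge d\sqrt T.$$
Otherwise $\tau>T/d\ge d\sqrt T$, and the warm-up alone costs $c\tau$ on the instance made of probe contexts. ∎

## 5 Discussions

A shared sample can be vanishingly small and still determine the regret, because it is comparable in information to what one particular stage collects. Our lower bounds are worst-case statements. The instances depend on the algorithm's parameters, and they require $d$ to exceed a large constant times $\log T$.

### 5.1 Reusing the samples of earlier stages

Auer's scheme looks wasteful even without a warm-up, since each stage ignores what the earlier ones collected. Consider the link $\mu(z)=(1+z)/2$ and the following *cumulative* variant. Set $\tau=0$ and keep steps b–d. At stage $s$, use ridge regression on $\Psi_1\cup\dots\cup\Psi_s$:
$$V=I+\sum_iX_iX_i',\qquad\hat\theta=V^{-1}\sum_i(2Y_i-1)X_i .$$
With separate samples, staged elimination attains $\tilde O(\sqrt{dT})$ on every fixed context sequence (Chu et al., 2011). With reuse, it need not learn at all.

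**Theorem 4.** If $1\le\alpha\le c\sqrt d$ and $T\ge Cd\alpha^2$, there is a fixed sequence of two-armed contexts on which the cumulative variant has $R_T\ge cT$ with probability at least $1-e^{-cd}$.

The proof, in Appendix D, lets the first three stages play the role of the warm-up.

### 5.2 Open Questions

**Randomized margins.** Our carriers sit exactly at an elimination margin. Randomizing the margin should weaken the dependence of the design on the shared noise. How far does it move the threshold $\alpha^2\asymp wd$?

**Benign context distributions.** The construction needs many directions with a common component. For which natural distributions is full sharing safe at $\alpha=\alpha_0$?

**The critical constant.** Theorems 2 and 3 leave a constant-factor window for $\alpha^2/(wd)$. Is there a single critical value?

## References

Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

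Auer, P. Using confidence bounds for exploitation-exploration trade-offs. *JMLR*, 3, 2002.

Bae, S. and Lee, D. Logistic bandits with $\tilde O(\sqrt{dT})$ regret without context diversity assumptions. arXiv:2604.22161, 2026.

Chu, W., Li, L., Reyzin, L., and Schapire, R. Contextual bandits with linear payoff functions. *AISTATS*, 2011.

Filippi, S., Cappé, O., Garivier, A., and Szepesvári, C. Parametric bandits: The generalized linear case. *NeurIPS*, 2010.

Hamidi, N. and Bayati, M. On frequentist regret of linear Thompson sampling. arXiv:2006.06790, 2020.

Hsu, D., Kakade, S., and Zhang, T. A tail inequality for quadratic forms of subgaussian random vectors. *Electronic Communications in Probability*, 17, 2012.

Jin, T. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170, 2026.

Jun, K.-S., Jain, L., Mason, B., and Nassif, H. Improved confidence bounds for the linear logistic model and applications to bandits. *ICML*, 2021.

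Lattimore, T. A lower bound for linear and kernel regression with adaptive covariates. *COLT*, 2023.

Lattimore, T. and Szepesvári, C. *Bandit Algorithms*. Cambridge University Press, 2020.

Li, L., Lu, Y., and Zhou, D. Provably optimal algorithms for generalized linear contextual bandits. *ICML*, 2017.

Maurer, A. A bound on the deviation probability for sums of non-negative random variables. *Journal of Inequalities in Pure and Applied Mathematics*, 4, 2003.

Tropp, J. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 2012.

---

# Supplementary Material

## A Proof of Theorem 1

**Step 1: The linear terms.** Since $H\succeq\kappa V$, we have $H^{-1}VH^{-1}\preceq\kappa^{-2}V^{-1}$. Together with $V\succeq wV_F$, this gives
$$\|b\|_V\le\kappa^{-1}\|wZ_F\|_{V^{-1}}\le\sqrt w\beta/\kappa .$$
The variable $x'\xi$ is a linear combination of the private noises. Its squared coefficients sum to at most $x'H^{-1}VH^{-1}x\le\kappa^{-2}\|x\|_{V^{-1}}^2$. This proves (a).

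**Step 2: The remainder.** Let $\Lambda=\lambda_{\min}(V)$. Apply (3) to $V^{-1/2}Z_\Psi$, and part (a) to every $X_i$. With probability at least $1-(2n+1)e^{-u}$, and surely if $\Psi$ is empty,
$$\|\xi\|_V\le C\sqrt{d+u},\qquad\max_i|X_i'\xi|\le C\sqrt{u/\Lambda}.$$
Also $\max_i|X_i'b|\le C\beta/\sqrt\Lambda$.

Let $U(\theta)$ be the left side of (1), and put $\theta_1=\theta^*+\xi+b$. The linear terms cancel in Taylor's formula, leaving
$$U(\theta_1)=-\sum_iw_i\varrho_iX_i,\qquad|\varrho_i|\le M_\mu\big((X_i'\xi)^2+(X_i'b)^2\big).$$
Set $R=\varepsilon(\sqrt u+\sqrt w\beta)$. Then
$$\begin{aligned}\|U(\theta_1)\|_{V^{-1}}&\le\Big(\sum_iw_i\varrho_i^2\Big)^{1/2}\\&\le M_\mu\Big(\|\xi\|_V\max_i|X_i'\xi|+\|b\|_V\max_i|X_i'b|\Big)\\&\le C\sqrt{\frac{d+u+\beta^2}\Lambda}\,(\sqrt u+\sqrt w\beta)\le\kappa R .\end{aligned}$$

The map $-U$ is the gradient of a strictly convex function $\Phi$. By the condition on $\Lambda$, the ellipsoid $\{\|\theta-\theta_1\|_V\le3R\}$ lies within distance one of $\theta^*$. On it, $\nabla^2\Phi\succeq\kappa V$. On its boundary,
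$$\Phi(\theta)-\Phi(\theta_1)\ge-3\kappa R^2+\tfrac92\kappa R^2>0.$$
So $\Phi$ has an interior minimizer $\hat\theta$, which is the unique solution of (1). Finally,
$$\kappa\|\hat\theta-\theta_1\|_V^2\le(\hat\theta-\theta_1)'U(\theta_1)\le\kappa R\|\hat\theta-\theta_1\|_V,$$
which proves (b). ∎

## B Proof of Proposition 2

Let $\Delta=\frac12\min\{\alpha,\sqrt T/d\}\sqrt{d/T}$ and $\theta^*=-\Delta(1,\dots,1)'$. A context consists of the zero arm and $K-1$ copies of a uniformly random basis vector $e_j$. Rewards are Bernoulli. Then $\|\theta^*\|\le1/2$ and $\Sigma\succeq I/(2d)$.

The matrix $V$ is diagonal, and (1) separates by coordinates. Realize the rewards of $e_j$ at each stage as an i.i.d. sequence. Apply Hoeffding's inequality with a union bound over coordinates, stages and private sample sizes. Except with probability $e^{-\ell}$, every weighted mean reward is within $\sigma\sqrt{8\ell/V_{jj}}$ of $\mu(-\Delta)$. On event (2), $V_{jj}\ge w\lambda/2$. By (4), the solutions then exist, and each has error at most $(\sigma/\kappa)\sqrt{8\ell/V_{jj}}$. This is below the width.

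Except with probability $e^{-\ell}$, each context occurs at most $2T/d$ times. The width of $e_j$ is then always at least $\alpha\sqrt{d/(2T)}$, which exceeds both $\Delta$ and $1/\sqrt T$. Whenever step d is executed, this width is at most $2^{-s}$, so the estimate of $e_j$ is at least $-2\cdot2^{-s}$. Hence $e_j$ is never eliminated, step c never occurs, and every round after the warm-up plays $e_j$.

Each warm-up round plays $e_j$ with probability at least $1/2$. So, except with a further probability $e^{-\ell}$, at least $T/4$ rounds cost at least $\kappa\Delta$ each. ∎

## C Technical Lemmas and Proofs

### C.1 Proof of Lemma 2

Put $q_j=a_j/(1+a_j)$ and $h=(1+m^{-1}\sum_jq_j)^{-1}\in[1/2,1]$. The vector
$$x=h\Big(e_0-m^{-1/2}\sum_jq_je_j\Big)$$
satisfies $a_jv_j'x=hq_j/\sqrt m$, and hence $Bx=e_0$. Thus $e_0'B^{-1}e_0=h$. Cauchy–Schwarz gives $v_j'B^{-1}v_j\ge(v_j'e_j)^2/(e_j'Be_j)=1/(1+a_j)$. This proves (a).

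For (b), write $E=\|y-(z_1,\dots,z_m)\|$. We have $q_j\in[1/2,1]$ when $y_j\ge0$, and $q_j=0$ otherwise. Therefore
$$\sum_jq_jz_j\ge\frac12\sum_j(y_j)_+-\sqrt mE\ge\frac12\sum_j(z_j)_+-\frac32\sqrt mE .$$
Substitute this into $e_0'B^{-1}z=h(z_0-m^{-1/2}\sum_jq_jz_j)$. ∎

### C.2 Proof of Lemma 3

By centering and Hölder's inequality,
$$\mathbb E(z_j)_+=\tfrac12\mathbb E|z_j|\ge\tfrac12(\mathbb Ez_j^2)^{3/2}(\mathbb Ez_j^4)^{-1/2},$$
which is bounded below. Independent nonnegative variables $W_j$ satisfy (Maurer, 2003)
$$\mathbb P\Big(\sum_j(W_j-\mathbb EW_j)\le-t\Big)\le\exp\Big(-\frac{t^2}{2\sum_j\mathbb EW_j^2}\Big).$$
Take $W_j=(z_j)_+$ and $t=\frac12\sum_j\mathbb EW_j$. ∎

## D Proof of Theorem 4

Use the basis of Section 4.2, with $\theta^*=e_*$ and Bernoulli rewards. In this proof, put $\lambda=\lceil64\alpha^2\rceil$, $\phi=(\lambda-1)/\lambda$ and $\gamma=2^{-8}$. As before, $A=20/c_0$ and $\varepsilon$ is a small constant. The contexts come in three phases.

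1. For each basis vector, there are $\lambda-1$ rounds in which both arms equal that vector.
2. For each $j\in[m]$, there are $\lceil\alpha^2/\gamma^2\rceil$ rounds with the carrier $\frac{3\gamma\sqrt\lambda}{2\alpha}v_j$ and the arm $(4\gamma/\phi)e_*$.
3. All remaining rounds, at least $T/2$ of them, offer the target $A\gamma\sqrt{\lambda/m}\,e_0$ and the arm $-(\gamma/\phi)e_*$.

**Phase 1.** Every width exceeds $1/8$, so each round joins $\Psi_1$, $\Psi_2$ or $\Psi_3$. Afterwards, at each stage $s\le3$, the matrix $V$ is diagonal with entries in $[4^s\alpha^2,\lambda]$, and $\|\hat\theta\|_\infty\le1$. All later arms have $\ell_1$-norm at most $1/8$. So these stages never sample or eliminate them.

At stage 3, $V=\lambda I$, $\hat\theta_*=\phi$ and $\hat\theta_j=z_j/\sqrt\lambda$ for $0\le j\le m$. The $z_j$ are independent, and each is a sum of $\lambda-1$ fair signs divided by $\sqrt\lambda$. By Lemma 3 and Hoeffding's inequality, (10) holds except with probability $e^{-c_0m}+2e^{-\varepsilon^2m/2}$.

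**Phase 2.** At stages 3 through 8, the two multiples of $e_*$ have widths in $(\gamma/9,\gamma)$ and estimates $4\gamma$ and $-\gamma$. These stages never sample them. While either is present, step c cannot occur through stage 8.

At stages 3 through 7, each carrier has width in $(\gamma,2\gamma)$ and is not sampled. Carrier $j$ reaches stage 8 exactly when its estimate is nonnegative, that is, when $y_j:=z_j+z_0/\sqrt m\ge0$.

At the end of the phase, stage 8 has $V=\lambda B$, with $B$ as in Lemma 2 and $a_j=0$ whenever $y_j<0$. Every other carrier has width at most $\gamma$, so $a_j\ge1$ by Lemma 2(a).

**Phase 3.** At stages 3 through 8, the target's width is at most $A\alpha\gamma/\sqrt m\le\gamma$. So stages 1 through 8 receive no more samples. At stages 4 through 7, the two estimates differ by at most $\gamma+A\varepsilon\gamma\le2\gamma$, and both arms reach stage 8.

There the target's estimate is
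$$\frac{A\gamma}{\sqrt m}\big(e_0'B^{-1}z+\chi\big),\qquad\chi=\lambda^{-1/2}e_0'B^{-1}\sum_{i\in\Psi_8}(2Y_i-1)X_i,$$
where we set $z_*=0$. Given Phase 1, the design of $\Psi_8$ is fixed and $\chi$ is $1$-sub-Gaussian. So $|\chi|\le\varepsilon\sqrt m$, except with probability $2e^{-\varepsilon^2m/2}$.

By Lemma 2(b), the estimate is then at most
$$-A\gamma(c_0/4-4\varepsilon)\le-4\gamma .$$
This is more than $2\gamma$ below the other arm's estimate. The target is therefore eliminated in every round of the phase, at a cost of at least $\gamma/2$ each time. Hence $R_T\ge\gamma T/4$. The hypothesis $1\le c\sqrt d$ makes $d$ large, so the failure probabilities sum to at most $e^{-cd}$. ∎
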